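\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\G}{\bar{\nabla}}
\newcommand{\eps}{\bar{\varepsilon}}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\begin{frontmatter}
\title{Stability and preconditioning for the node-based smoothed finite element method on refined meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The node-based smoothed finite element method (NS-FEM) has spurious low-energy modes, and the convergence theory and preconditioners for standard finite elements do not carry over to it. We analyze the method without a stabilization term. First, we show that its stiffness matrix can be singular on shape-regular meshes. We then prove that, for the Poisson problem with Dirichlet conditions, it is uniformly stable and convergent after two red refinements of any shape-regular planar mesh, or after one barycentric subdivision in any dimension. For red refinements of quasi-uniform meshes, we construct a two-level Schwarz preconditioner with at most six coarse functions per subdomain and condition number $O(1+H/\delta)$. On the same meshes, the NS-FEM bounds the energy of an $H^2$ solution from above after sufficiently many refinements. For barycentric subdivisions, the stiffness matrix is spectrally equivalent to a direct sum of graph Laplacians. Finally, we prove stability and scalability for plane elasticity after four red refinements, with a stability constant that may depend on the initial mesh.
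\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{Sec:Introduction}
The node-based smoothed finite element method (NS-FEM)~\cite{LNNL} replaces the strain of a piecewise linear displacement by its averages around the nodes. It grew out of conforming nodal integration~\cite{CWYY}, and on simplices it coincides with the node-based uniform strain element~\cite{DHJKW}. The method is valued because it relieves volumetric locking and tends to bound the exact energy from above~\cite{LZ,LNNL}. It is commonly described as spatially stable, meaning free of zero-energy modes, although it has spurious modes of low energy~\cite{Liu,ZL}. The usual remedy for those modes is a stabilization term~\cite{PS,GDKW}, and the error analyses in~\cite{PS,Lam} concern stabilized methods.

Lee and Park~\cite{LP} identified the obstacle to a theory for the NS-FEM itself. They proved that edge-based smoothing and strain-smoothed elements give stiffness matrices spectrally equivalent to the standard matrix $K$, and showed by an example that the NS-FEM matrix $\bar K$ does not have this property. In their elasticity experiments, $\kappa(K^{-1}\bar K)$ grows like $h^{-2}$, and none of their three Schwarz preconditioners is scalable. They left a theory of the NS-FEM as an open problem. To our knowledge, neither a mesh-independent stability estimate on unstructured meshes nor a scalable preconditioner has been established for the unstabilized method.

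The main subject of this study is the inequality
\begin{equation}
\label{stability}
\|v\|_{L^2(\Omega)}\le C_P\|\G v\|_{L^2(\Omega)},
\end{equation}
where $v$ is piecewise linear with zero boundary values and $\G$ is the smoothed gradient. We show that shape regularity does not imply~\eqref{stability}: a patch of twelve triangles can carry a zero-energy mode. Our main theorem states that two red refinements of \emph{any} shape-regular planar mesh give~\eqref{stability}, with $C_P$ depending only on the domain and the shape regularity. One barycentric subdivision has the same effect in every dimension. Convergence for every $L^2$ load follows, as does the law $\kappa(K^{-1}\bar K)\simeq h^{-2}$ on quasi-uniform meshes of these types. We also prove the upper bound property for $H^2$ solutions on sufficiently many red refinements of a quasi-uniform mesh.

The proof describes the low-energy modes precisely enough to precondition them. Consider red refinements of a quasi-uniform mesh, with subdomain size $H$ and overlap $\delta$. When $H$ and $\delta/H$ are small, the standard coarse space gives a condition number of exact order $1/(H\delta)$. A coarse space with at most six functions per subdomain restores the bound $C(1+H/\delta)$. For plane elasticity, eighteen functions suffice after four refinements. For the Poisson problem on barycentric subdivisions and twice refined three-directional meshes, we also turn any optimal preconditioner for standard elements into one for the NS-FEM.

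The key tool is an exact discrete identity of Rellich type. It bounds the oscillatory part of a function globally, although no local bound is possible. We combine it with a macroelement analysis in the spirit of Stenberg~\cite{Stenberg} and a duality argument of Verf\"urth~\cite{Verfurth}. The three-color mode and the singular vertices that appear below are classical in the theory of Stokes elements~\cite{EG,Qin}, as is the stabilizing effect of splitting a mesh~\cite{Qin,Zhang}. Our coarse space joins constrained energy minimizers, as in~\cite{Dohrmann}, by a partition of unity, as in~\cite{GenEO}. The new point is that a fixed, explicit number of constraints suffices.

Section~\ref{Sec:NS} introduces the method, the identity, and the singular meshes. Stability is proven in Section~\ref{Sec:Spectral} and convergence in Section~\ref{Sec:Convergence}. Section~\ref{Sec:Prec} treats preconditioners, Section~\ref{Sec:Elasticity} treats elasticity, and Section~\ref{Sec:Conclusion} lists the remaining questions. Standard tools are collected in \ref{App}.

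\section{Finite elements with node-based strain smoothing}
\label{Sec:NS}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope. Given $f\in L^2(\Omega)$, let $u\in H_0^1(\Omega)$ solve $-\Delta u=f$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, and $\|\cdot\|_s$ and $|\cdot|_s$ for the $H^s(\Omega)$ norm and seminorm.

All meshes are conforming and simplicial. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\Omega$, the shape regularity, and the quasi-uniformity where that is assumed. We write $A\simeq B$ if $A\lesssim B\lesssim A$. The diameter of a set $S$ is $h_S$.

\subsection{Node-based smoothed finite element method (NS-FEM)}
Let $\cT_h$ be a mesh with maximal element diameter $h$. Let $X_h$ be the space of continuous piecewise linear functions, and set $V_h=X_h\cap H_0^1(\Omega)$. We identify such functions with their nodal values. Nodal interpolation is denoted by $I_h$, and the $L^2$-projection onto piecewise constants by $\Pi_h$. A node $z$ has basis function $\phi_z$, support $\omega_z$, and weight $m_z=|\omega_z|/(d+1)$. The smoothed gradient is
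\begin{equation*}
\G v(z)=\frac1{|\omega_z|}\int_{\omega_z}\nabla v=\frac1{m_z}\int_\Omega\phi_z\nabla v .
\end{equation*}
We extend $\G v(z)$ as a constant to the smoothing domain of $z$, which is its barycentric dual cell. Then $\G v$ is the $L^2$-projection of $\nabla v$ onto the fields that are constant on each smoothing domain. The NS-FEM seeks $u_h\in V_h$ such that
\begin{equation}
\label{NSFEM}
v^T\bar Ku_h:=(\G u_h,\G v)=(f,v)\quad\forall v\in V_h .
\end{equation}
The standard stiffness matrix is defined by $v^TKw=(\nabla v,\nabla w)$, so that $\bar K\le K$. If $\bar K$ is invertible, the best constant in~\eqref{stability} equals $\sup_{\|f\|=1}\|\G u_h\|$. Thus~\eqref{stability} is exactly the stability of~\eqref{NSFEM} for $L^2$ loads.

Set $(a,b)_h=\sum_zm_z\,a(z)\cdot b(z)$. The induced norm $\|\cdot\|_h$ is equivalent to $\|\cdot\|$ on $X_h$. The following relations are immediate from the definitions:
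\begin{gather}
(\G v,\tau)_h=(\nabla v,I_h\tau), \label{duality}\\
\G\phi_y(z)\cdot(y-z)=|\omega_y\cap\omega_z|/|\omega_z|\simeq1\quad\text{for adjacent nodes }y,z, \label{neighbor}\\
|\G I_h(\theta v)(z)-\theta(z)\G v(z)|\lesssim\|\nabla\theta\|_{L^\infty(\omega_z)}\|v\|_{L^\infty(\omega_z)}. \label{product}
\end{gather}
Here $v\in X_h$, $\tau$ is a continuous vector field, and $\theta$ is Lipschitz.

\subsection{A discrete Rellich identity}
Let $x$ denote the position vector, with the origin in $\Omega$.

\begin{proposition}
On every mesh,
\begin{equation}
\label{Rellich}
\|v\|_h^2=(d+1)\|\Pi_hv\|^2+2(\G v,xv)_h\quad\forall v\in V_h .
\end{equation}
\end{proposition}
\begin{proof}
Let $T\in\cT_h$ have vertices $x_i$ and centroid $\bar x$. Put $v_i=v(x_i)$, $\bar v=v(\bar x)$, and $s^2=\frac1{d+1}\sum_i(v_i-\bar v)^2$. On $T$ we have $x\cdot\nabla v=\bar x\cdot\nabla v+v-\bar v$ and $\int_T(v-\bar v)^2=|T|s^2/(d+2)$. Therefore
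\begin{equation*}
\int_T\nabla v\cdot I_h(xv)=|T|(\bar v\,\bar x\cdot\nabla v+s^2),\qquad
\int_Tv\,x\cdot\nabla v=|T|\Big(\bar v\,\bar x\cdot\nabla v+\frac{s^2}{d+2}\Big).
\end{equation*}
Integration by parts gives $\int_\Omega v\,x\cdot\nabla v=-\frac d2\|v\|^2=-\frac d2\sum_T|T|(\bar v^2+\frac{s^2}{d+2})$. By~\eqref{duality}, it follows that $2(\G v,xv)_h=\sum_T|T|(s^2-d\bar v^2)$. Since $\|v\|_h^2=\sum_T|T|(s^2+\bar v^2)$, this is~\eqref{Rellich}.
\end{proof}

\subsection{Meshes with zero-energy modes}
Some condition beyond shape regularity is needed even for the solvability of~\eqref{NSFEM}. To \emph{split} a simplex means to divide it into $d+1$ simplices at an interior point.

\begin{proposition}
\label{Prop:singular}
(a) Cut a convex quadrilateral along both diagonals and split the four triangles. Then $\bar K$ is singular on every planar mesh containing the resulting twelve triangles.

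(b) Split every element of a mesh with $N_E$ elements and $N_V$ vertices. Then $\dim\ker\bar K\ge N_E-dN_V$.
\end{proposition}
\begin{proof}
Let $E$ range over the split simplices, with split points $y_E$, and take $v=\sum_E\beta_E|E|^{-1}\phi_{y_E}\in V_h$. For $\tau\in X_h^d$, let $\tau_E$ be the affine field that equals $\tau$ on $\partial E$. Then
\begin{equation*}
(\G v,\tau)_h=-(v,\div\tau)=-\frac1{d+1}\sum_E\frac{\beta_E}{|E|}\int_E\div\tau=-\frac1{d+1}\sum_E\beta_E\div\tau_E .
\end{equation*}
In (b), this vanishes for all $\tau$ under at most $dN_V$ linear conditions on $\beta$. In (a), let $\beta_E=\pm1$ alternate around the crossing point. If $t$ is the direction of a diagonal, then $\partial_t\tau_E$ agrees on two triangles that share half of this diagonal. Hence $\sum_E\beta_E\partial_t\tau_E=0$ for two independent directions $t$, and so $\G v=0$.
\end{proof}

Take an axis-parallel square centered at $(a,b)$ and split at the centroids. The null function $\pm v$ in (a) is orthogonal to affine functions, is odd under a quarter turn, and has the sign of $(x_1-a)^2-(x_2-b)^2$. Hence~\eqref{NSFEM} has no solution for $f=x_1^2$. Part (b) applies to a cube divided into $6n^3$ tetrahedra with $(n+1)^3$ vertices, $n\ge4$. In that case, moving the nodes does not remove the singularity.

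\section{Spectral properties of the stiffness matrix}
\label{Sec:Spectral}
Let $\cT_H$ be an arbitrary shape-regular mesh of $\Omega$. We consider two ways of refining it.
\begin{itemize}
\item[(B)] $\cT_h$ is the full barycentric subdivision of $\cT_H$, with $(d+1)!$ simplices per element.
\item[(R)] $d=2$, and $\cT_h$ is obtained from $\cT_H$ by $k\ge2$ red refinements, each of which divides every triangle into four by joining its edge midpoints. The preceding meshes are denoted by $\cT_{2h},\cT_{4h},\dots$.
\end{itemize}

\begin{theorem}
\label{Thm:main}
Under (B) or (R), $\bar K$ is positive definite and
\begin{equation*}
\|v\|\lesssim\|\G v\|\quad\forall v\in V_h .
\end{equation*}
If $\cT_H$ is also quasi-uniform and $h$ is sufficiently small, then $\kappa(K^{-1}\bar K)\simeq h^{-2}$.
\end{theorem}

We set $\cT_*=\cT_h$ under (B) and $\cT_*=\cT_{2h}$ under (R). Let $\Pi_*$ be the projection onto piecewise constants on $\cT_*$. For a piecewise constant $\mu$ on a given mesh, $[\mu]_F$ is its jump across a facet $F$, or its value if $F\subset\partial\Omega$. We write $|\mu|_J^2=\sum_Fh_F^{d-2}[\mu]_F^2$.

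The Rellich identity will reduce the theorem to a bound on $\Pi_*v$. The next lemma, which follows the argument of~\cite{Verfurth}, reduces that bound to one on jumps.

\begin{lemma}
\label{Lem:means}
For $v\in V_h$ and $\mu=\Pi_*v$, we have $\|\mu\|^2\lesssim\|\G v\|^2+\sum_Fh_F^d[\mu]_F^2$.
\end{lemma}
\begin{proof}
Solving a Poisson problem on a ball containing $\Omega$ gives a field $\sigma$ with $\div\sigma=\mu$ and $\|\sigma\|_1\lesssim\|\mu\|$. Its Scott--Zhang interpolant $\tau$ on $\cT_*$ satisfies $\|\tau\|^2+\sum_Fh_F^{-1}\|\sigma-\tau\|_{L^2(F)}^2\lesssim\|\mu\|^2$~\cite{SZ}. As $\div\tau$ is piecewise constant on $\cT_*$, we have $(\mu,\div\tau)=(v,\div\tau)=-(\G v,\tau)_h$. Hence
\begin{equation*}
\|\mu\|^2=-(\G v,\tau)_h+\sum_F\int_F[\mu]_F(\sigma-\tau)\cdot n_F ,
\end{equation*}
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Barycentric subdivision}
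Under (B), the nodes are the barycenters $b_S$ of the faces $S$ of $\cT_H$, of all dimensions. We give $b_S$ the color $\dim S$. Let $\chi_i\in X_h$ equal one at the nodes of color $i$ and zero at the others. Every fine simplex has one node of each color. Consequently, $(d+1)[\Pi_hv]_F$ is the difference of two nodal values of the same color, or a single nodal value if $F\subset\partial\Omega$ and $v\in V_h$. The form $|\Pi_hv|_J^2$ is therefore a direct sum of $d+1$ weighted graph Laplacians.

\begin{theorem}
\label{Thm:bary}
Under (B), $\|\G v\|\simeq|\Pi_hv|_J$ for all $v\in V_h$.
\end{theorem}
\begin{proof}
If $v\in V_h$ or $z$ is interior, then $m_z\G v(z)=-\int_{\omega_z}(\Pi_hv)\nabla\phi_z$. For interior $z$, a constant can be subtracted from $\Pi_hv$ in this formula. For boundary $z$, the patch $\omega_z$ contains a boundary facet. This proves $\|\G v\|\lesssim|\Pi_hv|_J$. It also shows that $\G\chi_i=0$ at interior nodes.

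For the converse, fix $E\in\cT_H$ and put $\eta=h_E\max_{z\in E}|\G v(z)|$. Let $S$ be a face of $E$ of dimension $l\ge1$, let $a,a'$ be two of its vertices, and put $t=a-a'$. Each fine simplex at $b_S$ contains one $l$-dimensional piece of $S$, on which $\partial_tv$ can be evaluated. The pieces have equal measure, and the total volume of the fine simplices containing a piece is the same for all pieces. Writing $\langle v\rangle_S$ for the mean over $S$, we get from the divergence theorem
\begin{equation*}
\G v(b_S)\cdot t=\langle\partial_tv\rangle_S=l\big(\langle v\rangle_{S_{a'}}-\langle v\rangle_{S_a}\big),
\end{equation*}
where $S_a$ is the facet of $S$ opposite to $a$. Hence the means over any two proper faces of $E$ of equal dimension differ by $O(\eta)$. Since
\begin{equation*}
v(b_S)=(l+1)\langle v\rangle_S-\frac l{l+1}\sum_a\langle v\rangle_{S_a},
\end{equation*}
any two nodal values of the same color in $E$ differ by $O(\eta)$.

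It remains to compare the centers of adjacent elements. Let $F=E\cap E'$ be a coarse facet. Choose $\chi\in\operatorname{span}\{\chi_i\}$ that agrees with $v$ at $b_{E'}$ and at one node of each color in $F$. Then $v-\chi=O(\eta)$ at all nodes of $\omega_{b_F}$ other than $b_E$, and $\G\chi(b_F)=0$. By~\eqref{neighbor}, $|v(b_E)-v(b_{E'})|\lesssim\eta$. If $F\subset\partial\Omega$, the choice $\chi=0$ gives $|v(b_E)|\lesssim\eta$. We square these bounds, multiply by $h_E^{d-2}$, and sum over $E$.
\end{proof}

\subsection{Red refinement}
We first sharpen the consequence of the Rellich identity.

\begin{lemma}
\label{Lem:red}
Under (R), $\|v\|\lesssim\|\Pi_*v\|+\|\G v\|$ for all $v\in V_h$.
\end{lemma}
\begin{proof}
Let $Q\in\cT_{2h}$ have vertices $a_1,a_2,a_3$. Put $p_i=v(a_i)$, and let $q_i$ be the value at the midpoint opposite to $a_i$. Write $p_i=\bar p+p_i'$ and $q_i=\bar q+q_i'$, where $\bar p$ and $\bar q$ are the averages. The mean of $v$ on $Q$ is $\mu=(\bar p+3\bar q)/4$. Set $\nu=(\bar p-\bar q)/4$.

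A fine triangle $T$ contributes $-\frac23|T|\sum_{i<j}v_iv_j$ to $\|v\|_h^2-3\|\Pi_hv\|^2$. The contribution of $Q$ is therefore $|Q|$ times
\begin{equation*}
\tfrac16q'\cdot(p'+q')-\bar q(\bar p+\bar q)
=\tfrac16|q'-p'|^2+\tfrac13|p'|^2+2\nu^2-2\mu^2-\tfrac16\sum_{i<j}(p_i-p_j)(p_i-p_j-q_i+q_j).
\end{equation*}
Let $z$ be the midpoint of $a_ia_j$. Adding the tangential derivatives on the fine triangles at $z$ gives
\begin{equation*}
m_z\G v(z)\cdot(a_i-a_j)=\frac16\sum_{Q\ni z}|Q|(p_i-p_j-q_i+q_j).
\end{equation*}
Thus~\eqref{Rellich} becomes
\begin{equation*}
\sum_Q|Q|\Big(\tfrac16|q'-p'|^2+\tfrac13|p'|^2+2\nu^2\Big)
=2\|\Pi_*v\|^2+2(\G v,xv)_h+\sum_{aa'}m_z\big(v(a)-v(a')\big)(a-a')\cdot\G v(z),
\end{equation*}
where $aa'$ runs over the edges of $\cT_{2h}$ and $z=(a+a')/2$. The quantities $\mu,\nu,p',q'$ determine the six nodal values on $Q$. Hence $\|v\|^2\lesssim\|\Pi_*v\|^2+\|\G v\|\|v\|$.
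\end{proof}

To bound the jumps of $\Pi_*v$, we compute the local null modes. Suppose that the neighbors of a node $z$ are, counterclockwise,
\begin{equation*}
z+t,\quad z+c+\tfrac t2,\quad z+c-\tfrac t2,\quad z-t,\quad z+c'-\tfrac t2,\quad z+c'+\tfrac t2 .
\end{equation*}
Call them $y_1,\dots,y_6$, and put $v_i=v(y_i)$. Let $J$ be the clockwise quarter turn. The divergence theorem gives $6m_z\G v(z)=\sum_iv_iJ(y_{i+1}-y_{i-1})$, that is,
\begin{equation}
\label{stencil}
6m_zJ^{-1}\G v(z)=(v_1-v_4+v_2-v_3)c-(v_1-v_4+v_6-v_5)c'-\tfrac32(v_2+v_3-v_5-v_6)t .
\end{equation}

Inside a coarse element, $\cT_h$ is part of a three-directional tiling of the plane, and $c'=-c$. We use lattice coordinates $(i,j)$ in which the edge vectors are $e_1=(1,0)$, $e_2=(-1,1)$, and $e_3=(0,-1)$. With $D_lv(z)=v(z+e_l)-v(z-e_l)$, formula~\eqref{stencil} shows that
\begin{equation}
\label{lattice}
h_{\omega_z}|\G v(z)|\simeq|D_1v(z)-D_2v(z)|+|D_2v(z)-D_3v(z)| .
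\end{equation}
Let $Z$ be the span of the lattice functions with periods $2e_1,2e_2$ and the functions that are constant on each class of the three-coloring of the lattice. This space has dimension six, and its elements have the unique form
\begin{equation}
\label{modes}
\zeta(i,j)=r_j+(-1)^is_j+g(i-j),
\end{equation}
where $r_j$ and $s_j$ have period two, and $g$ has period three and mean zero. We put $\mu(\zeta)=(r_0+r_1)/2$ and let $|\zeta|$ be the maximum norm. By~\eqref{lattice}, $\G\zeta=0$.

A \emph{triangle of side $n$} is a triangle made of $n^2$ tiles. The vertices of a triangle of side two have different colors and lie in one class modulo $2e_1,2e_2$. Its midpoints represent the other three classes. Hence its six nodal values determine a unique $\zeta\in Z$, whose mean over the triangle is $\mu(\zeta)$. For a triangle $L$ of side four, we define $\zeta_L=\zeta_L(v)\in Z$ by interpolating $v$ on the central triangle of side two.

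\begin{lemma}
\label{Lem:rigid}
(a) If $L$ has side four, then $|v-\zeta_L|\lesssim h_L\max|\G v|$ at all nodes of $L$ except its vertices. The maximum is over the three interior nodes of $L$.

(b) If $\G v=0$ at the interior nodes of a triangle of side $n\ge4$, then $v$ agrees with an element of $Z$ at all its nodes except its vertices.
\end{lemma}
\begin{proof}
Let $L=\{i,j\ge0,\ i+j\le4\}$ and $w=v-\zeta_L$. At $(1,1)$ we have $D_1w=-w(0,1)$, $D_2w=0$, and $D_3w=w(1,0)$. Now (a) follows from~\eqref{lattice} and symmetry.

For (b), apply (a) to all translates of $L$ in the large triangle. Both $L$ and $L+e_1$ contain the triangle with vertices $(1,1),(3,1),(1,3)$, which avoids their vertices. They therefore give the same element of $Z$, and the same is true in the other two directions. Every node other than a vertex of the large triangle is a non-vertex node of some translate.
\end{proof}

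Next, we follow the modes across an edge $e$ shared by $L,L'\in\cT_{4h}$. These triangles may belong to different lattices. Let $z_0,\dots,z_4$ be the nodes of $e$. Let $\eta_e$ be $h_e$ times the maximum of $|\G v|$ over $z_1,z_2,z_3$ and the interior nodes of $L$ and $L'$. For $i=0,4$, set
\begin{equation*}
\alpha_i=(v-\zeta_L)(z_i),\quad\alpha_i'=(v-\zeta_{L'})(z_i),\quad\text{and}\quad
\Delta_e=|\mu(\zeta_L)-\mu(\zeta_{L'})|+\sum_{i=0,4}(|\alpha_i|+|\alpha_i'|).
\end{equation*}
For a boundary edge, the terms involving $L'$ are omitted.

\begin{lemma}
\label{Lem:edge}
For $v\in V_h$ and an interior edge $e$,
\begin{equation}
\label{transmission}
|\zeta_{L'}|\lesssim|\zeta_L|+\eta_e,\qquad
\Delta_e^2\lesssim\eta_e(|\zeta_L|+\eta_e),\qquad
\Delta_e\lesssim\eta_e+\min_{i=0,4}(|\alpha_i|+|\alpha_i'|).
\end{equation}
If $L\cup L'$ is a parallelogram, then $|\zeta_L-\zeta_{L'}|+\Delta_e\lesssim\eta_e$. If $e\subset\partial\Omega$, then $|\zeta_L|+\Delta_e\lesssim\eta_e$.
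\end{lemma}
\begin{proof}
The proof of~\eqref{transmission} uses no boundary condition. Scale so that $t=z_1-z_0$ has unit length. Use the coordinates $z_0+it+j(c+t/2)$ on $L$ and $z_0+it+j(c'+t/2)$ on $L'$. For the unit normal $n$ of $e$ pointing into $L$, we have $c\cdot n\simeq1$ and $-c'\cdot n\simeq1$. Write $\zeta_L$ and $\zeta_{L'}$ as in~\eqref{modes}, with primes for $L'$. Brackets denote an unprimed quantity minus the primed one, and $\doteq$ denotes equality up to $O(\eta_e)$. Put $\gamma=[r_0]$.

By Lemma~\ref{Lem:rigid}(a), $[r_0]+(-1)^i[s_0]+[g](i)\doteq0$ for $i=1,2,3$. Solving these relations and evaluating the traces at $i=0,4$, we get
\begin{equation*}
[s_0]\doteq3\gamma,\quad[g](1)\doteq[g](3)\doteq2\gamma,\quad[g](2)\doteq-4\gamma,\quad
\alpha_0'-\alpha_0\doteq\alpha_4'-\alpha_4\doteq6\gamma .
\end{equation*}
For the function~\eqref{modes} at $(i,0)$, we have $v_1-v_4+v_2-v_3=2(-1)^is_1$ and $v_2+v_3=2r_1-g(i)$. Put $w=2(s_1c-s_1'c')$ and $w_i=\alpha_ic-\alpha_i'c'$. Then~\eqref{stencil} at $z_1,z_2,z_3$ reads
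\begin{equation}
\label{three}
-w-w_0-3([r_1]-\gamma)t\doteq0,\qquad
w-3([r_1]+2\gamma)t\doteq0,\qquad
-w+w_4-3([r_1]-\gamma)t\doteq0 .
\end{equation}
The normal components give $w\cdot n\doteq w_0\cdot n\doteq w_4\cdot n\doteq0$. Together with $\alpha_i'-\alpha_i\doteq6\gamma$, this yields
\begin{equation*}
\alpha_0\doteq\alpha_4\doteq\frac{6\gamma\,c'\cdot n}{(c-c')\cdot n},\qquad w_0\doteq w_4 .
\end{equation*}
The first and third equations of~\eqref{three} give $w_0+w_4\doteq0$, so $w_0\doteq0$. The first two then give $[r_1]\doteq-\gamma/2$ and $w\doteq\frac92\gamma t$. Taking the determinants of $w_0$ and $w$ with $c'$, we find
\begin{equation*}
\gamma\det(c,c')\doteq0,\qquad 4s_1\det(c,c')\doteq9\gamma\det(t,c').
\end{equation*}
Since $|\det(t,c')|\simeq1$, the second relation gives $|\gamma|\lesssim|s_1|+\eta_e$. Multiplying it by $\gamma$ and using the first gives $\gamma^2\lesssim\eta_e(|s_1|+\eta_e)$.

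We have shown that $[r_0]$, $[r_1]$, $[s_0]$, $[g]$, and $\Delta_e$ are $O(|\gamma|+\eta_e)$. Also, $|s_1'|\lesssim|s_1|+\eta_e$ because $w\cdot n\doteq0$. These bounds and $6\gamma\doteq\alpha_i'-\alpha_i$ prove~\eqref{transmission}.

For a parallelogram, the two lattices coincide, and we apply~\eqref{transmission} to $v-\zeta_L$. For a boundary edge, we complete $L$ to a parallelogram by an auxiliary triangle on which $v=0$. This halves $\G v$ at $z_1,z_2,z_3$, so the parallelogram case applies.
\end{proof}

\begin{lemma}
\label{Lem:jumps}
Under (R), every $v\in V_h$ satisfies $\sum_Fh_F^2[\Pi_*v]_F^2\lesssim h\|\G v\|\|v\|+h^2\|\G v\|^2$. If $k\ge3$, then $|\Pi_*v|_J\lesssim\|\G v\|$.
\end{lemma}
\begin{proof}
On $L\in\cT_{4h}$, Lemma~\ref{Lem:rigid}(a) gives $|\Pi_*v-\mu(\zeta_L)|\lesssim\sum_{e\subset\partial L}(\Delta_e+\eta_e)$. Each jump of $\Pi_*v$ is thus bounded by a few nearby terms $\Delta_e+\eta_e$. We have $\sum_e\eta_e^2\lesssim\|\G v\|^2$ and $\sum_Lh_L^2|\zeta_L|^2\lesssim\|v\|^2$, so Lemma~\ref{Lem:edge} gives the first claim.

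For $k\ge3$, it suffices to bound $\Delta_e$ by nearby terms $\eta_{e'}$. Lemma~\ref{Lem:edge} does this directly unless $e$ is half of an interior edge of $\cT_{8h}$. In that case, let $z_i$ be the endpoint of $e$ that is the midpoint of the longer edge. Each of $L$ and $L'$ forms a parallelogram with the central child of its parent, across an edge ending at $z_i$. This bounds $\alpha_i$ and $\alpha_i'$, and the last inequality in~\eqref{transmission} bounds $\Delta_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Under (B), stability follows from~\eqref{Rellich}, Lemma~\ref{Lem:means}, and Theorem~\ref{Thm:bary}. Under (R), Lemmas~\ref{Lem:means}, \ref{Lem:red}, and~\ref{Lem:jumps} give $\|v\|^2\lesssim\|\G v\|^2+\|\G v\|\|v\|$, and stability follows again.

On quasi-uniform meshes, the inverse inequality now gives $h^2K\lesssim\bar K\le K$. To see that both bounds are attained, fix $\varphi\in C_c^\infty(\Omega)$ equal to one on a ball. For small $h$, we have $\|\G I_h\varphi\|\gtrsim\|I_h\varphi\|\gtrsim1\gtrsim\|\nabla I_h\varphi\|$. Next, let $\chi$ be the nodal indicator of the vertices of $\cT_H$ under (B), and of $\cT_{2h}$ under (R). Then $\G\chi=0$ at interior nodes. Under (R), this follows from~\eqref{stencil} at midpoints and from $\chi|_{\partial\omega_z}=0$ at the other nodes. By~\eqref{product},
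\begin{equation}
\label{witness}
v^\circ=I_h(\varphi\chi)\quad\text{satisfies}\quad\|\G v^\circ\|\lesssim1,\qquad\|\nabla v^\circ\|\gtrsim h^{-1}.
\end{equation}
The extreme eigenvalues of $K^{-1}\bar K$ are therefore of orders $1$ and $h^2$.
\end{proof}

\section{Convergence and the upper bound property}
\label{Sec:Convergence}
Once stability is known, convergence follows from a Strang-type estimate of the kind used for gradient schemes~\cite{DEH}.

\begin{theorem}
\label{Thm:conv}
Assume (B) or (R), with uniform shape regularity, and put $\mathcal E_h=\|u-u_h\|+\|\nabla u-\G u_h\|$.

(a) For every $f\in L^2(\Omega)$, $\mathcal E_h\to0$ as $h\to0$. If $u\in H^3(\Omega)$, then $\mathcal E_h\lesssim h\|u\|_3$.

(b) Assume (B), or (R) with $k\ge3$. If $u\in H^{1+s}(\Omega)$ with $\frac12<s\le1$, then
\begin{equation*}
\mathcal E_h\lesssim h^s\|u\|_{1+s}+\|f-\Pi_*f\|,
\end{equation*}
with a constant that also depends on $s$.
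\end{theorem}
\begin{proof}
Let $w\in V_h$, $\tau\in X_h^d$, and $e=u_h-w$. By~\eqref{duality},
\begin{equation}
\label{error}
\|\G e\|^2=(f+\div\tau,e)+(\tau-\G w,\G e)_h .
\end{equation}
The field equal to $\tau(z)$ on the smoothing domain of each node $z$ differs from $\tau$ by $O(h\|\nabla\tau\|)$ in $L^2$. Since $\G w$ is a projection of $\nabla w$, Theorem~\ref{Thm:main} gives
\begin{equation*}
\mathcal E_h\lesssim\|\nabla(u-w)\|+\|\nabla u-\tau\|+h\|\nabla\tau\|+\sup_{0\ne v\in V_h}\frac{(f+\div\tau,v)}{\|\G v\|}.
\end{equation*}
The same theorem bounds the supremum by $C\|f+\div\tau\|$. Let $w$ be the Scott--Zhang interpolant of $u$. Convergence follows by taking for $\tau$ the interpolant of a smooth field close to $\nabla u$ in $H(\div;\Omega)$.

For the rates, let $\tau$ be the Scott--Zhang interpolant of $\nabla u$ on $\cT_*$. This gives the rate in (a) at once. For (b), put $\mu=\Pi_*v$ and integrate by parts on each element of $\cT_*$:
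\begin{equation*}
(f+\div\tau,v)=(f-\Pi_*f,v)+\sum_F\int_F[\mu]_F(\tau-\nabla u)\cdot n_F
\lesssim\|f-\Pi_*f\|\|v\|+h^s\|u\|_{1+s}|\mu|_J .
\end{equation*}
Theorem~\ref{Thm:bary} or Lemma~\ref{Lem:jumps} bounds $|\mu|_J$ by $C\|\G v\|$.
\end{proof}

The next theorem gives a sufficient condition for the upper bound property reported in~\cite{LZ,LNNL}. It covers every nonzero $L^2$ load on a convex polygon.

\begin{theorem}
\label{Thm:upper}
Assume (R) with $\cT_H$ quasi-uniform, and let $0\ne u\in H^2(\Omega)$. There is $k_0$, depending only on $u$, $\Omega$, and the mesh regularity constants, such that
\begin{equation*}
\|\G u_h\|^2-\|\nabla u\|^2\gtrsim h^2|u|_2^2>0\quad\text{for }k\ge k_0 .
\end{equation*}
\end{theorem}
\begin{proof}
For $\psi\in H^2(\Omega)$, without boundary conditions, put $w=I_h\psi$ and
\begin{equation*}
\Phi(\psi)=2(\nabla\psi,\nabla w)-\|\G w\|^2-\|\nabla\psi\|^2=\|\nabla w-\G w\|^2-\|\nabla(\psi-w)\|^2 .
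\end{equation*}
Since $\|\G u_h\|^2=\max_{v\in V_h}\{2(f,v)-\|\G v\|^2\}$, we have $\|\G u_h\|^2-\|\nabla u\|^2\ge\Phi(u)$. Both norms in the last expression for $\Phi$ are $O(h|\psi|_2)$. Therefore
\begin{equation}
\label{Phi}
|\Phi(u)-\Phi(\psi)|\lesssim h^2|u-\psi|_2(|u|_2+|\psi|_2).
\end{equation}
For $\psi\in C^\infty(\overline\Omega)$ and $\tau=I_h\nabla\psi$, relation~\eqref{duality} gives
\begin{equation*}
\Phi(\psi)=(\|\tau\|_h^2-\|\tau\|^2)+\|\tau-\nabla\psi\|^2+2(\nabla\psi-\tau,\nabla(w-\psi))-\|\tau-\G w\|_h^2 .
\end{equation*}
The element calculation used for~\eqref{Rellich} shows that the first term is $\gtrsim h^2\|\nabla\tau\|^2$. The third term is $O(h^3)$, with a constant depending on $\psi$. At a node interior to a coarse element, the patch is centrally symmetric, so $\G I_h$ is exact for quadratics and $|\tau-\G w|=O(h^2)$. The other nodes have total weight $O(2^{-k})$, and there $|\tau-\G w|=O(h)$. Hence
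\begin{equation*}
\Phi(\psi)\ge h^2\big(c|\psi|_2^2-C_\psi2^{-k}\big),
\end{equation*}
with $c>0$ independent of $\psi$. As $0\ne u\in H_0^1(\Omega)$, we have $|u|_2>0$. We choose $\psi$ with $|u-\psi|_2/|u|_2$ small, apply~\eqref{Phi}, and take $k$ large.
\end{proof}

\section{Construction of preconditioners}
\label{Sec:Prec}
\subsection{Two-level additive Schwarz preconditioner}
Assume (R), with $\cT_H$ quasi-uniform of size $H=2^kh$. We use the usual overlapping decomposition~\cite[Chapter~3]{TW}. The nonoverlapping subdomains $\Omega_j$ are unions of coarse elements and have diameter $O(H)$. Each is enlarged to a closed union $\Omega_j'$ of fine elements within distance $O(\delta)$ of $\Omega_j$, where $h\le\delta\le H$. There are functions $\theta_j\in X_h$ supported in $\Omega_j'$ such that
\begin{equation*}
0\le\theta_j\le1,\qquad\sum_j\theta_j=1,\qquad|\nabla\theta_j|\lesssim\delta^{-1}.
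\end{equation*}
Constants may also depend on those in these assumptions. Let $V_j$ consist of the functions in $V_h$ supported in $\Omega_j'$. Given a coarse space $V_0$, let $R_j^T\colon V_j\to V_h$ be the inclusions and set
\begin{equation*}
B(V_0)=\sum_{j\ge0}R_j^T(R_j\bar KR_j^T)^{-1}R_j .
\end{equation*}
The linear finite element space $V_0=V_H$ on $\cT_H$ gives the enhanced preconditioner of~\cite{LP}.

We now define a different coarse space. For $E\in\cT_H$, let $\ell_E(v)\in Z$ be the average of $\zeta_L(v)$ over the triangles $L\subset E$ of $\cT_{4h}$. Fix one coarse element $E_j\subset\Omega_j$. Let $\widehat\Omega_j$ be an edge-connected union of $O(1)$ coarse elements that includes every coarse element meeting a patch $\omega_z$ with $z\in\Omega_j'$. For a union $U$ of elements, put
\begin{equation*}
a_U(v)=\sum_{\omega_z\subset U}m_z|\G v(z)|^2,\qquad a_j=a_{\widehat\Omega_j}.
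\end{equation*}
For each $\xi$ in a basis of $\ell_{E_j}(V_h)$, let $\psi_{j,\xi}$ be any minimizer of $a_j$ over $V_h|_{\widehat\Omega_j}$ subject to $\ell_{E_j}(\psi)=\xi$. Minimizers exist because $a_j$ is a nonnegative quadratic form. The space
\begin{equation}
\label{coarse}
W=\operatorname{span}\{I_h(\theta_j\psi_{j,\xi})\}
\end{equation}
has at most six generators per subdomain, each obtained from a local linear system.

\begin{lemma}
\label{Lem:cutoff}
For $v\in V_h|_{\widehat\Omega_j}$, we have $\|\G I_h(\theta_jv)\|^2\lesssim\frac H\delta\big(a_j(v)+|\ell_{E_j}(v)|^2\big)$.
\end{lemma}
\begin{proof}
Let $\Sigma_\rho$ be the set of points within distance $\rho$ of a coarse edge. On a coarse element $E$, regard $L\mapsto\zeta_L$ as a piecewise constant function $\zeta$ with values in $Z$. Adjacent triangles in $E$ form parallelograms. By Lemma~\ref{Lem:edge} and~\eqref{averaging}, there is a continuous piecewise linear $\tilde\zeta$ with
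\begin{equation}
\label{amplitude}
|\tilde\zeta|_{H^1(E)}^2+h^{-2}\|\zeta-\tilde\zeta\|_{L^2(E)}^2\lesssim a_E(v).
\end{equation}
The Poincar\'e inequality gives $\|\tilde\zeta-\ell_E(v)\|_{L^2(E)}^2\lesssim H^2a_E(v)$. By~\eqref{strip},
\begin{equation}
\label{layer}
h^2\sum_{L\subset E,\ L\cap\Sigma_\rho\ne\emptyset}|\zeta_L-\ell_E(v)|^2\lesssim\rho H\,a_E(v),\qquad h\le\rho\lesssim H .
\end{equation}
Let $E$ and $E'$ share an edge. We square the first inequality in~\eqref{transmission} and average over the $H/(4h)$ pairs $L,L'$ along this edge. Using~\eqref{layer} with $\rho=h$, we obtain
\begin{equation}
\label{chain}
|\ell_{E'}(v)|^2\lesssim|\ell_E(v)|^2+a_{E\cup E'}(v).
\end{equation}
Thus $|\ell_E(v)|^2\lesssim|\ell_{E_j}(v)|^2+a_j(v)$ for every $E\subset\widehat\Omega_j$.

For a node $y$, let $U_y$ be the union of the triangles $L\ni y$. Lemmas~\ref{Lem:rigid}(a) and~\ref{Lem:edge} give
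\begin{equation}
\label{nodal}
|v(y)|^2\lesssim\sum_{L\ni y}|\zeta_L|^2+a_{U_y}(v).
\end{equation}
Since $\nabla\theta_j$ vanishes outside $\Sigma_{C\delta}$, the product rule~\eqref{product} yields
\begin{equation*}
\|\G I_h(\theta_jv)\|^2\lesssim a_j(v)+\delta^{-2}h^2\sum_y|v(y)|^2 ,
\end{equation*}
where $y$ runs over nodes in $\Sigma_{C'\delta}$ with $U_y\subset\widehat\Omega_j$. By~\eqref{layer}--\eqref{nodal}, $h^2\sum_y|v(y)|^2\lesssim\delta H(a_j(v)+|\ell_{E_j}(v)|^2)$.
\end{proof}

\begin{theorem}
\label{Thm:Schwarz}
In the setting above,
\begin{equation*}
\kappa(B(W)\bar K)\lesssim1+\frac H\delta,\qquad\kappa(B(V_H)\bar K)\lesssim\frac1{H\delta}.
\end{equation*}
If $H$ and $\delta/H$ are sufficiently small, then also $\kappa(B(V_H)\bar K)\gtrsim1/(H\delta)$.
\end{theorem}
\begin{proof}
Each patch $\omega_z$ meets $O(1)$ subdomains, so the largest eigenvalue is of order one for any coarse space. By~\eqref{additive}, it remains to study decompositions $v=\sum_{j\ge0}v_j$ with $v_j\in V_j$.

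For $V_0=W$, choose $\psi_j\in\operatorname{span}_\xi\{\psi_{j,\xi}\}$ with $\ell_{E_j}(\psi_j)=\ell_{E_j}(v)$. The minimizers are $a_j$-orthogonal to $\ker\ell_{E_j}$, so $a_j(v-\psi_j)\le a_j(v)$. Set $v_j=I_h(\theta_j(v-\psi_j))$ for $j\ge1$, and $v_0=v-\sum_{j\ge1}v_j\in W$. Lemma~\ref{Lem:cutoff} and finite overlap give
\begin{equation*}
\sum_{j\ge0}\|\G v_j\|^2\lesssim\|\G v\|^2+\frac H\delta\sum_{j\ge1}a_j(v)\lesssim\Big(1+\frac H\delta\Big)\|\G v\|^2 .
\end{equation*}

For $V_0=V_H$, take $v_0=0$ and $v_j=I_h(\theta_jv)$. Since $|\ell_E(v)|\lesssim H^{-1}\|v\|_{L^2(E)}$, Lemma~\ref{Lem:cutoff} and Theorem~\ref{Thm:main} give $\sum_j\|\G v_j\|^2\lesssim(H\delta)^{-1}\|\G v\|^2$.

For the lower bound, take any decomposition of the function $v^\circ$ in~\eqref{witness} with $v_0\in V_H$. Let $\mathcal L$ consist of the triangles of $\cT_{4h}$ on which $\varphi=1$ and which have an edge between two subdomains. For small $H$, $\#\mathcal L\gtrsim1/(Hh)$. On the central triangle of $L\in\mathcal L$, the quantity $\bar p-\bar q$ from Lemma~\ref{Lem:red} equals one for $v^\circ$ and zero for $v_0$. Finite overlap therefore gives
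\begin{equation*}
\frac1{Hh}\lesssim\sum_{j\ge1}\sum_{L\in\mathcal L}|\zeta_L(v_j)|^2 .
\end{equation*}
If $E\not\subset\Omega_j$, the function $\tilde\zeta$ associated with $v_j$ vanishes on $E\setminus\Sigma_{C\delta}$. By~\eqref{amplitude} and~\eqref{strip0}, the sum of $|\zeta_L(v_j)|^2$ over the triangles $L\subset E$ touching $\partial E$ is $\lesssim(\delta/h)a_E(v_j)$. A triangle $L\in\mathcal L$ inside $\Omega_j$ has a neighbor outside $\Omega_j$, to which we compare it by~\eqref{transmission}. Hence $\sum_{L\in\mathcal L}|\zeta_L(v_j)|^2\lesssim(\delta/h)\|\G v_j\|^2$. It follows that $\sum_j\|\G v_j\|^2\gtrsim1/(H\delta)$, whereas $\|\G v^\circ\|\lesssim1$.
\end{proof}

The growth $1/(H\delta)$ agrees with the elasticity data in~\cite[Table~8]{LP}. There, with $\delta=2h$, the condition number roughly doubles when $h$ is halved and quadruples when $H$ is halved as well.

\subsection{Reuse of standard preconditioners}
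When the local modes extend to global ones, an auxiliary space method~\cite{Xu} reduces the NS-FEM to several standard problems. We consider two cases. Under (B), let $\cT_c=\cT_H$ and use the $d+1$ color functions $\chi_i$. Under (R), suppose that $\cT_H$ is part of a three-directional tiling, let $\cT_c=\cT_{4h}$, and let $\chi_1,\dots,\chi_6$ be a fixed basis of $Z$.

Let $V_c\subset H_0^1(\Omega)$ and $K_c$ be the standard space and stiffness matrix on $\cT_c$. Define $P_i\colon V_c\to V_h$ by $P_iw=I_h(\chi_iw)$, and let $D$ be the diagonal of $K$.

\begin{theorem}
\label{Thm:aux}
In either case, let $B_c$ be symmetric positive definite, with the spectrum of $B_cK_c$ in $[\lambda,\Lambda]$ and $0<\lambda\le1\le\Lambda$. Then $B=D^{-1}+\sum_iP_iB_cP_i^T$ satisfies $\kappa(B\bar K)\lesssim\Lambda/\lambda$.
\end{theorem}
\begin{proof}
We have $\bar K\le K\lesssim D$. Since $w\,\G\chi_i$ vanishes at every node for $w\in V_c$, the product rule~\eqref{product} gives $\|\G P_iw\|\lesssim\|\nabla w\|$. By~\eqref{additive}, $\lambda_{\max}(B\bar K)\lesssim\Lambda$.

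Given $v\in V_h$, we define piecewise constants $\beta_i$ on $\cT_c$. Under (B), $\beta_i|_E$ is the value of $v$ at one node of color $i$ in $E$. Under (R), $\sum_i\beta_i|_E\,\chi_i=\zeta_E$. The proof of Theorem~\ref{Thm:bary}, or Lemmas~\ref{Lem:rigid} and~\ref{Lem:edge}, shows that
\begin{equation*}
\sum_i|\beta_i|_J^2+\sum_{E\in\cT_c}h_E^{d-2}\Big\|v-\sum_i\beta_i\chi_i\Big\|_{L^\infty(E)}^2\lesssim\|\G v\|^2 .
\end{equation*}
Apply~\eqref{averaging} to $\beta_i$ to obtain $w_i\in V_c$, and set $v_D=v-\sum_iP_iw_i$. Then $v_D^TDv_D+\sum_i\|\nabla w_i\|^2\lesssim\|\G v\|^2$. By~\eqref{additive}, $\lambda_{\min}(B\bar K)\gtrsim\lambda$.
\end{proof}

\section{Linear elasticity}
\label{Sec:Elasticity}
Assume (R) with $k\ge4$ and $\cT_H$ quasi-uniform. The body is clamped on a nonempty union $\Gamma_D$ of coarse boundary edges and is traction-free elsewhere. In this section,
\begin{equation*}
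V_h=\{v\in X_h^2:v|_{\Gamma_D}=0\},\qquad\eps(v)=\sym\G v,\qquad v^T\bar Kw=(\mathbb C\eps(v),\eps(w)),
\end{equation*}
and $K$ is the standard elasticity matrix. The tensor $\mathbb C$ is constant, symmetric, and positive definite on symmetric matrices. Constants may depend on it. The local energies $a_U$ are now defined with $\eps$ in place of $\G$.

\subsection{Local modes}
On the lattice, $\G v=\sum_lg_lD_lv$, where $g_l\cdot e_l=\frac13$ by~\eqref{neighbor} and $2\sum_lg_le_l^T=I$ by exactness for affine functions. Take the basis of $Z$ consisting of $1$, $(-1)^i$, $(-1)^j$, $(-1)^{i+j}$, and two three-color functions of mean zero. For each basis function $\chi$ and each affine vector field $w$, direct substitution gives
\begin{equation*}
\G(\chi w)=\chi\,\nabla w\,C_\chi^T .
\end{equation*}
Here $C_\chi=I$ for $\chi=1$, and $C_\chi=-I/2$ for the three-color functions. For the three sign patterns, $C_\chi=4g_le_l^T-I$, which has eigenvalues $\frac13$ and $-1$. All these matrices and their inverses are uniformly bounded. The space
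\begin{equation*}
\mathcal R=\Big\{r=\sum_\chi\chi w_\chi:\ w_\chi\text{ affine},\ \sym(\nabla w_\chi C_\chi^T)=0\Big\}
\end{equation*}
has dimension eighteen, and $\eps(r)=0$ for $r\in\mathcal R$. We write $|r|_U=\sum_\chi\|w_\chi\|_{L^\infty(U)}$.

We need an observation on propagation. Suppose that $v_1=\dots=v_4=0$ in~\eqref{stencil} and that $\eps(v)(z)=0$. Then $\sym(v_5\otimes b_5+v_6\otimes b_6)=0$, where $b_5=J(\frac32t+c')$ and $b_6=J(\frac32t-c')$ are independent. Testing this quadratic form with vectors orthogonal to $b_6$ and to $b_5$ shows that $v_5\parallel b_6$ and $v_6\parallel b_5$. If the hypotheses hold at both $z$ and $z+t$, then $v$ vanishes at their common neighbor $z+c'+t/2$.

Along a lattice row, $r\in\mathcal R$ satisfies the recurrence with characteristic polynomial $(\lambda^3-1)^2(\lambda+1)^2$. If $r$ has eight consecutive zeros on each of two adjacent rows, it thus vanishes on both rows. By the observation, it then vanishes on every row, so $r=0$.

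For $L\in\cT_{16h}$, let $L^-$ be the set of its nodes at graph distance at least two from its vertices. By the preceding paragraph, the least squares fit $r_L\in\mathcal R$ to $v$ on $L^-$ is unique.

\begin{lemma}
\label{Lem:elastic}
Let $v\in V_h$ and $L,L'\in\cT_{16h}$.

(a) $|v-r_L|^2\lesssim a_L(v)$ on $L^-$.

(b) If $L$ and $L'$ share an edge, then $|r_{L'}|_{L'}^2\lesssim|r_L|_L^2+a_{L\cup L'}(v)$. If they form a parallelogram, then $|r_L-r_{L'}|_{L'}^2\lesssim a_{L\cup L'}(v)$. If $L$ has an edge on $\Gamma_D$, then $|r_L|_L^2\lesssim a_L(v)$.

(c) Every node $y$ satisfies $|v(y)|^2\lesssim\sum_{L\ni y}|r_L|_L^2+a_{U_y}(v)$, where $U_y=\bigcup_{L\ni y}L$.
\end{lemma}
\begin{proof}
We show that two linear maps are injective. After scaling, they are matrices of fixed size that depend continuously on a compact set of shapes, so their left inverses are uniformly bounded.

(a) The interior nodes of $L$ form a triangle of side thirteen. We call its three vertices exceptional and its other nodes regular. The stencils at regular nodes lie in $L^-$. Suppose that $\eps(v)=0$ at the regular nodes. Each exceptional node has two neighbors outside $L^-$, which occur in no other interior stencil. By~\eqref{lattice}, we can change $v$ there so that $\G v=0$ at the exceptional nodes.

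The components $\bar\partial_1,\bar\partial_2$ of $\G$ commute on the lattice. With $v=(v^1,v^2)$, the rotation $\vartheta=\bar\partial_1v^2=-\bar\partial_2v^1$ therefore satisfies
\begin{equation*}
\bar\partial_1\vartheta=-\bar\partial_2\bar\partial_1v^1=0,\qquad\bar\partial_2\vartheta=\bar\partial_1\bar\partial_2v^2=0
\end{equation*}
inside the triangle of side thirteen. By Lemma~\ref{Lem:rigid}(b), $\vartheta$ agrees with an element of $Z$ at the regular nodes. Hence some $r\in\mathcal R$ has $\G(v-r)=0$ there. We adjust the values outside $L^-$ once more and apply Lemma~\ref{Lem:rigid}(b) on $L$. This shows that $v-r$ agrees on $L^-$ with an element of $Z^2\subset\mathcal R$. Consequently, the map taking $v|_{L^-}$ to $r_L$ and the strains at regular nodes is injective. Applying its left inverse to $v-r_L$ gives (a).

(b) Let $z_0,\dots,z_{16}$ be the nodes of the common edge. Suppose that $r_L=0$ and that $\eps(v)$ vanishes at $z_3,\dots,z_{13}$ and at the regular nodes of both triangles. These data involve only $L^-\cup(L')^-$. By the proof of (a), $v=0$ on $L^-$ and $v=r_{L'}$ on $(L')^-$. The observation gives ten consecutive zeros of $r_{L'}$ on the row next to the edge, and there are thirteen on the edge itself. Hence $r_{L'}=0$. This injectivity proves the first bound. For a parallelogram, apply it to $v-r_L$. For a clamped edge, use an auxiliary triangle on which $v=0$.

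(c) By (a), only nodes of the types $z_1$ and $z_0$ remain. Note that $|\sym(a\otimes b)|\ge|a||b|/\sqrt2$. By~\eqref{neighbor}, the value at any neighbor of a node $z$ is thus bounded by $h|\eps(v)(z)|$ and the other nodal values in $\omega_z$. This holds for boundary nodes as well. We use it at $z_2$ to bound $v(z_1)$, on every edge ending at $z_0$, and then at $z_1$ to bound $v(z_0)$.
\end{proof}

\subsection{Stability and scalability}
On $E\in\cT_H$, the amplitudes of the fits $r_L$ form piecewise affine fields $w_\chi$. Let $\tilde w_\chi$ be their continuous versions from~\eqref{averaging}. Let $\bar w_\chi$ be the $L^2(E)$-projection of $\tilde w_\chi$ onto the affine fields $w$ with $\sym(\nabla wC_\chi^T)=0$. We set $\ell_E(v)=\sum_\chi\chi\bar w_\chi\in\mathcal R$. With this choice, \eqref{coarse} defines a space $W$ with at most eighteen generators per subdomain.

\begin{theorem}
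\label{Thm:elastic}
Under the assumptions of this section, $\bar K$ is positive definite, and the following hold.

(a) $\kappa(B(W)\bar K)\le C(1+H/\delta)$, with $C$ independent of $h$, $H$, and $\delta$.

(b) For fixed $\cT_H$, with constants depending on $\cT_H$ but not on $k$, we have $\|v\|\lesssim\|\eps(v)\|$ for $v\in V_h$, and $\kappa(K^{-1}\bar K)\simeq h^{-2}$ for large $k$. If the exact displacement $u$ is in $H^3(\Omega)^2$, then $\|u-u_h\|+\|\sym\nabla u-\eps(u_h)\|\lesssim h\|u\|_3$.
\end{theorem}
\begin{proof}
Lemma~\ref{Lem:elastic}(b) and~\eqref{averaging} give
\begin{equation*}
\|\sym(\nabla\tilde w_\chi C_\chi^T)\|_{L^2(E)}^2+h^{-2}\|w_\chi-\tilde w_\chi\|_{L^2(E)}^2\lesssim a_E(v).
\end{equation*}
The substitution $x=C_\chi^Ty$ turns the first term into an ordinary strain on a shape-regular triangle. Korn's inequality then gives
\begin{equation*}
|\tilde w_\chi-\bar w_\chi|_{H^1(E)}^2+H^{-2}\|\tilde w_\chi-\bar w_\chi\|_{L^2(E)}^2\lesssim a_E(v).
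\end{equation*}
By~\eqref{strip}, we obtain~\eqref{layer} with $|r_L-\ell_E(v)|_L$ in place of $|\zeta_L-\ell_E(v)|$.

The gradient of each amplitude of $r\in\mathcal R$ is a multiple of $JC_\chi^{-T}$, so it is controlled by the derivative in any one direction. Hence the average of $|r|_L^2$ over the triangles along any edge of $E$ is equivalent to $|r|_E^2$. Averaging Lemma~\ref{Lem:elastic}(b) along an edge now gives~\eqref{chain} in the norms $|\cdot|_E$ and $|\cdot|_{E'}$. It also gives $|\ell_E(v)|_E^2\lesssim a_E(v)$ if $E$ has an edge on $\Gamma_D$. Lemma~\ref{Lem:elastic}(c) takes the place of~\eqref{nodal}.

Starting from $\Gamma_D$, finitely many applications of~\eqref{chain} bound every $|\ell_E(v)|_E$ by $C(\cT_H)\|\eps(v)\|$. Then~\eqref{layer} with $\rho=H$ and Lemma~\ref{Lem:elastic}(c) prove the stability estimate in (b), and hence positive definiteness.

Lemma~\ref{Lem:cutoff} was deduced from~\eqref{product} and~\eqref{layer}--\eqref{nodal}, using chains of bounded length only. It therefore holds here with a constant independent of $H$, and the first decomposition in the proof of Theorem~\ref{Thm:Schwarz} gives (a).

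The order of $\kappa(K^{-1}\bar K)$ follows as in Theorem~\ref{Thm:main}, with the two test functions multiplied by a constant vector. Finally, take $w=I_hu$ and $\tau=I_h(\mathbb C\sym\nabla u)$. Then $\tau n=0$ on the traction-free edges, so $e=u_h-w$ satisfies the analogue of~\eqref{error},
\begin{equation*}
e^T\bar Ke=(f+\div\tau,e)+(\tau-\mathbb C\eps(w),\eps(e))_h\lesssim h\|u\|_3\big(\|e\|+\|\eps(e)\|\big).
\end{equation*}
Stability and the interpolation estimates give the error bound.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
The unstabilized NS-FEM can be singular on shape-regular meshes. For the Poisson problem with Dirichlet conditions, two planar red refinements or one barycentric subdivision make it uniformly stable and convergent. The low-energy modes persist, but on red-refined meshes they belong to finitely many families, and a Schwarz method whose coarse space represents these families is scalable.

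Several questions remain open. We do not know whether a single red refinement always suffices, or whether uniform refinement of tetrahedral meshes gives stability. For plane elasticity, we have not shown that the stability constant is independent of the initial mesh, and our estimates do not address the incompressible limit. The proposed preconditioners have not been tested numerically.

\appendix
\section{Standard tools}
\label{App}
Let $B=\sum_iP_iB_iP_i^T$, where each $B_i$ is symmetric positive definite and the ranges of the $P_i$ span the whole space. The basic identity for additive methods~\cite{TW,Xu} is
\begin{equation}
\label{additive}
v^TB^{-1}v=\min\Big\{\sum_iw_i^TB_i^{-1}w_i:\ \sum_iP_iw_i=v\Big\}.
\end{equation}

Let $w$ be piecewise affine on a shape-regular mesh of a Lipschitz polytope. Define a continuous piecewise linear $\tilde w$ by taking, at each vertex, the value from one fixed adjacent element. Comparing values through the facets around each vertex gives (cf.~\cite{Brenner})
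\begin{equation}
\label{averaging}
\sum_T\Big(h_T^{d-2}\|w-\tilde w\|_{L^\infty(T)}^2+|w-\tilde w|_{H^1(T)}^2\Big)\lesssim\sum_{F\text{ interior}}h_F^{d-2}\|[w]\|_{L^\infty(F)}^2 .
\end{equation}
If the boundary facets are included on the right, then $\tilde w$ may be set to zero on the boundary.

Let $E$ be a shape-regular triangle with diameter of order $H$, and let $E_\rho$ be the set of its points within distance $\rho\lesssim H$ of $\partial E$. For $w\in H^1(E)$,
\begin{equation}
\label{strip}
\|w\|_{L^2(E_\rho)}^2\lesssim\rho\big(H|w|_{H^1(E)}^2+H^{-1}\|w\|_{L^2(E)}^2\big);
\end{equation}
see~\cite[Lemma~3.10]{TW}. If $w$ vanishes outside $E_{\rho'}$ and $\rho'$ is at most half the inradius, integration along rays from the incenter gives
\begin{equation}
\label{strip0}
\|w\|_{L^2(E_\rho)}^2\lesssim\rho\rho'|w|_{H^1(E)}^2 .
\end{equation}

\end{document}
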